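# How Many Domains Are Needed When ERM Is the Only Tool? Tight Bounds via the Convex Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Hu and Shao showed that the number of sampled domains needed for domain generalization is governed by the *domain shattering dimension*. This dimension is $O(d\log(1/\alpha))$ for a class of VC dimension $d$ and an error margin $\alpha$. Their learner solves a min-max problem over the class. We prove that its guarantee is out of reach for learners that access the class through subexponentially many calls to ordinary empirical risk minimization (ERM). To succeed on all but a $\gamma$ fraction of domains, such a learner needs $\Omega(d/(\alpha^2\gamma))$ training domains, even when the domain shattering dimension is at most one. The bound is unconditional, and we match it up to a constant factor using polynomially many calls. The cause is general: after a small perturbation of any class, learning it through ERM takes as many domains as learning its convex hull. If the predictor must be deterministic, then $2^{\Omega(d)}$ domains are needed to reach any error below twice the optimum, and the factor two is sharp.

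## 1 Introduction

A team that builds a model for many populations usually starts with a routine that fits a model to one dataset. If a speech recognizer works badly for some dialect, the team gives that dialect more weight and trains again. If a crop classifier fails in one climate, they train several classifiers and combine them. In PAC learning with a single distribution, this way of working loses essentially nothing, because ERM is close to statistically optimal. We ask whether the same is true when the scarce resource is the number of populations.

We use the model of Dwork, Hu and Shao [DHS25]. Domains, which are distributions over labeled examples, are drawn from an unknown meta-distribution $\mathcal P$ over a family $\mathcal G$. Some hypothesis $h^\star$ in a class $\mathcal H$ has error at most $\tau-\alpha$, say $0.3$, on almost every domain. After seeing $n$ domains, the learner must find a predictor $f$ that meets a slightly larger threshold $\tau$, say $0.31$, on most new domains:
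$$\Pr_{\mathcal D\sim\mathcal P}[\mathrm{err}_{\mathcal D}(f)>\tau]\le\gamma .$$
They show that $n$ need only be about $1/\gamma$ times the domain shattering dimension. That dimension grows at most logarithmically in $1/\alpha$, and it can be far below the VC dimension.

Their algorithm, min-max ERM, searches $\mathcal H$ for the hypothesis whose worst error on the training domains is smallest. They observe that ERM on the pooled data is not a substitute [DHS25, Remark 4.3]. A learner can do much more with ERM than call it once, however. It can reweight and relabel the data, invent examples, adapt to earlier answers, and combine the answers in any way. This leads to our question:

<p align="center"><b>How many domains are needed by a learner that can search its hypothesis class only by ERM?</b></p>

### 1.1 Our Contributions

We give the learner an exact ERM oracle for $\mathcal H$ and unlimited computation. In this summary, $\tau<1/2$ and the confidence are constants, $c>0$ is an absolute constant, and $d$ is at least a constant multiple of $\log(1/\alpha)$.

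Our main result determines the worst-case number of domains when predictors may be randomized. It is
$$\Theta\!\left(\frac{d}{\alpha^2\gamma}\right).$$
The upper bound uses polynomially many oracle calls (Theorem 4.1). The lower bound holds even with $2^{cd}$ calls (Theorem 4.3). The dependence on the margin is therefore exponentially worse than the $\log(1/\alpha)$ of [DHS25]. A small domain shattering dimension does not help: our hard classes have dimension at most one, and min-max ERM learns them from $O(1/\gamma)$ domains.

We then identify the source of the gap. With an oracle one can run approximate min-max ERM over the convex hull of $\mathcal H$, so the domain shattering dimension of the hull gives an upper bound. Theorem 5.1 is a converse for every class on a finite input space and every domain family. The class has a noisy copy, with essentially no larger domain shattering dimension, for which oracle learning takes as many domains as learning the whole hull.

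Finally, the definition in [DHS25] asks for a deterministic predictor, and there the gap is exponential in $d$. If the target error is below twice the optimum, then $2^{cd}$ calls and $2^{cd}$ domains do not suffice. Above twice the optimum, polynomially many of each do (Theorem 6.1). Thus the implication from PAC learnability to domain learnability has no oracle-efficient version below this factor.

All three lower bounds use one device. We build a class of *decoys* whose convex hull reaches so far in every direction that a randomly planted good hypothesis almost never wins an ERM query. The learner knows the decoys. Only the planted hypothesis is unknown to it.

### 1.2 Related Work

The model and the domain shattering dimension are from [DHS25], as are the zero-error anchor domain and the guessing argument in our Lemma 4.6. Dwork, Ghasemi and Hu [DGH26] reduce the total number of labeled examples in this model and study adversarially chosen domains. These results concern learners with unrestricted access to the class.

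Multi-distribution learning has oracle-efficient algorithms that output randomized predictors and perform well on the *observed* domains [HJZ22, ZZC+24]. Larsen, Montasser and Zhivotovskiy [LMZ24] show that making those predictors deterministic is NP-hard, using pairs of oppositely labeled distributions as we do in Section 6. Their result concerns running time as the margin tends to zero. Ours concerns the number of domains, holds at constant margin, and needs no complexity assumption.

Lower bounds against optimization oracles are known for online learning [HK16] and multiclass learning [DG24]. The closest in spirit is Okoroafor's lower bound for multicalibration [Oko26], which plants auditors that an ERM oracle never reveals. We use the same general idea. In our setting the planted hypothesis must remain hidden while it fits every training domain, and the decoys must shatter no pair of domains.

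Lemma 4.4 is a variant of known inclusions for random $\pm1$ polytopes [GH02, LPRT05], proved by a halfspace net argument as in [Nas19]. We need several biased centers and no constant-factor loss in the cube, so we give a full proof. The $\ell_1$–$\ell_2$ splitting in Lemma 4.5 goes back to [MS90].

An inverse-square dependence on the margin is familiar from boosting [GKL+19, LR22]. There the target is only assumed to be a combination of hypotheses, so every learner pays this price. Here the target belongs to $\mathcal H$, and the price is due to the oracle alone. Up to logarithmic factors, our upper bound follows from standard tools [FS99, SST10]. To remove those factors we adapt Hanneke's recursive subsampling [Han16], which [LR22] applied to boosting.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use the labels $\pm1$. A *predictor* is a function $f:X\to[-1,1]$, which predicts $+1$ at $x$ with probability $(1+f(x))/2$. It is *deterministic*, or a *hypothesis*, if its values are $\pm1$. Its error on a domain $\mathcal D$ over $X\times\{\pm1\}$ is
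$$\mathrm{err}_{\mathcal D}(f)=\mathbb E_{(x,y)\sim\mathcal D}\,\frac{1-yf(x)}2 .$$
This is affine in $f$. We let $\mathrm{conv}\,\mathcal H$ be the set of finite convex combinations of members of $\mathcal H$, and we set
$$\mathrm{Er}_{\mathcal P,\tau}(f)=\Pr_{\mathcal D\sim\mathcal P}[\mathrm{err}_{\mathcal D}(f)>\tau].$$
The upper bounds make the usual measurability assumptions.

**Definition 2.1 (Domain shattering dimension [DHS25]).** A set $\mathcal F$ of predictors *$\alpha$-shatters* $S\subseteq\mathcal G$ at $\tau$ if, for each $E\subseteq S$, some $f\in\mathcal F$ has error below $\tau-\alpha$ on every domain of $E$ and above $\tau$ on every domain of $S\setminus E$. The largest size of such a set is $\mathrm{Gdim}(\mathcal F,\mathcal G,\tau,\alpha)$.

For finite $X$, a *rounding* of a predictor $f$ is a random hypothesis with independent coordinates and mean $f$. We call a random hypothesis $h$ *subgaussian around $f$* if
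$$\Pr[\langle z,h-f\rangle>t\|z\|_2]\le e^{-t^2/4}\qquad\text{for all }z\in\mathbb R^X,\ t>0 .$$
By Hoeffding's inequality, a rounding of $f$ is subgaussian around $f$.

Besides symmetrization and the contraction inequality [LT91], we use two standard facts. Throughout, the $\xi_i$ are independent uniform signs.

**Fact 2.1.** If $V\subseteq\{0,1\}^k$ has VC dimension at most $d$ and $a\in\mathbb R^k$, then $\mathbb E\sup_{v\in V}\sum_i\xi_ia_iv_i=O(\sqrt d\,\|a\|_2)$.

This is Dudley's inequality combined with the VC covering bound for the measure proportional to $a_i^2$ [Ver18, Theorems 8.1.3 and 8.3.18].

**Fact 2.2 ([Bou02]).** Let $W=\sup_g\big(\mathbb Eg-\frac1k\sum_{i\le k}g(Z_i)\big)$, where the $Z_i$ are i.i.d. and every $g$ has range in $[0,1]$ and variance at most $\sigma^2$. With probability at least $1-e^{-t}$,
$$W\le2\,\mathbb EW+\sigma\sqrt{2t/k}+2t/k .$$

## 3 Problem Setup for Domain Generalization with an ERM Oracle

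Fix $0<\alpha\le\tau\le1$. A meta-distribution $\mathcal P$ is *feasible* for a set of predictors if one of them has error at most $\tau-\alpha$ on $\mathcal P$-almost every domain. An algorithm *$(\tau,\alpha,\gamma,\delta)$-learns* the set on $\mathcal G$ if, for every feasible $\mathcal P$ over $\mathcal G$, its output $f$ satisfies $\mathrm{Er}_{\mathcal P,\tau}(f)\le\gamma$ with probability at least $1-\delta$.

**Definition 3.1 (ERM oracle).** An ERM oracle for $\mathcal H$ maps each finitely supported distribution $Q$ on $X\times\{\pm1\}$ to a minimizer of $\mathrm{err}_Q$ over $\mathcal H$. The minimizer is returned as a function on all of $X$.

Our upper bounds allow any fixed rule for breaking ties. In our lower bounds $X$ is finite and ties are broken lexicographically. A query then amounts to an arbitrary vector $w\in\mathbb R^X$, and the answer maximizes $\langle w,h\rangle$ over $h\in\mathcal H$.

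**Definition 3.2 (Oracle learner).** An *$(n,T)$-learner* receives $n$ i.i.d. domains, makes at most $T$ adaptive oracle calls, and outputs a predictor. It $(\tau,\alpha,\gamma,\delta)$-learns a collection of classes on $\mathcal G$ if it does so for each class in the collection when given the oracle for that class.

The learner may be randomized and may be tailored to the collection, to $\mathcal G$ and to all parameters. In the upper bounds it sees a finite sample from each training domain. In the lower bounds it sees the training domains exactly.

Our hard collections leave just one hypothesis unknown. For a class $\mathcal H_0$ of decoys, let
$$\mathcal H_0^+=\big\{\mathcal H_0\cup\{h\}:h\in\{\pm1\}^X\big\}.$$
The *failure set* of a hypothesis $h$ is $\{\mathcal D\in\mathcal G:\mathrm{err}_{\mathcal D}(h)>\tau\}$.

**Claim 3.1.** Suppose the members of $\mathcal H_0$ have at most two distinct failure sets, and let $\mathcal H\in\mathcal H_0^+$. Then $\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha')\le1$ for every $\alpha'\ge0$, and min-max ERM learns $\mathcal H$ from $\lceil\ln(3/\delta)/\gamma\rceil$ domains.

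*Proof.* The members of $\mathcal H$ have at most three failure sets, and shattering two domains requires four. The failure set of the min-max hypothesis contains no training domain. A fixed set of mass greater than $\gamma$ avoids all $n$ training domains with probability at most $e^{-\gamma n}$. A union bound completes the proof. ∎

## 4 Domain Sample Complexity with an ERM Oracle

### 4.1 Upper Bound

Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Let $\mathcal P$ be feasible with witness $h^\star$, and put $\varepsilon=\alpha/6$.

From each training domain $\mathcal D$ we draw $O((d+\log(n/\delta))/\alpha^2)$ examples and form their empirical distribution $\widehat{\mathcal D}$. We call $(\mathcal D,\widehat{\mathcal D})$ a *record*. A record is *valid* if $\mathrm{err}_{\mathcal D}(h^\star)\le\tau-\alpha$ and $|\mathrm{err}_{\widehat{\mathcal D}}-\mathrm{err}_{\mathcal D}|\le\varepsilon$ on $\mathcal H$, and hence on $\mathrm{conv}\,\mathcal H$. By uniform convergence, all $n$ records are valid with probability at least $1-\delta/2$.

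**The base routine.** Given a list $S$ of at most $n$ records, $\mathrm{Base}(S)$ runs multiplicative weights over $S$ for $O(\varepsilon^{-2}\log(2n))$ rounds. In each round it calls the oracle on the current mixture of the empirical distributions. It returns the average $f$ of the answers. By [FS99], the largest empirical error of $f$ on $S$ exceeds that of $h^\star$ by at most $\varepsilon$. For valid records, therefore,
$$\mathrm{err}_{\mathcal D}(f)\le\tau-\alpha+3\varepsilon=\tau-\alpha/2\qquad\text{for every domain $\mathcal D$ in $S$.}\tag{1}$$

**The averaging algorithm.** For lists $S$ and $R$, with $|S|$ a power of two, define $\mathrm{Avg}(S,R)$ as follows. If $|S|\le4$, return $\mathrm{Base}(S\cup R)$. Otherwise split $S$ by position into $S_0$, of size $|S|/2$, and $S_1,\dots,S_4$, each of size $|S|/8$. Return $\frac14(f_1+\dots+f_4)$, where
$$f_i=\mathrm{Avg}\Big(S_0,\ R\cup\bigcup_{j\in[4]\setminus\{i\}}S_j\Big).$$
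The learner outputs $\mathrm{Avg}(S,\emptyset)$ for the list $S$ of all $n$ records. It runs the base routine at most $n^2$ times.

**Theorem 4.1 (Upper bound).** On any domain family, the averaging algorithm $(\tau,\alpha,\gamma,\delta)$-learns every class of VC dimension at most $d$ with
$$n=O\!\left(\frac{d+\log(1/\delta)}{\alpha^2\gamma}\right)\qquad\text{and}\qquad T=O\!\left(\frac{n^2\log(2n)}{\alpha^2}\right).$$

The proof controls the second moment of the excess error
$$\phi_f(\mathcal D)=\max\{0,\ \mathrm{err}_{\mathcal D}(f)-\tau+\alpha/2\}\in[0,1],$$
which is convex in $f$. We write $\langle\cdot,\cdot\rangle_{\mathcal P}$ and $\|\cdot\|_{\mathcal P}$ for the inner product and norm of $L^2(\mathcal P)$. The key step says that the excess error of a predictor that fits fresh domains has little overlap with any fixed function.

**Lemma 4.2.** There is an absolute constant $C_1$ with the following property. Fix $\psi:\mathcal G\to[0,1]$, draw $\mathcal D_1,\dots,\mathcal D_k$ i.i.d. from $\mathcal P$, and let $\Delta\ge d+\ln(1/\delta)$. With probability at least $1-\delta$, every $f\in\mathrm{conv}\,\mathcal H$ with $\phi_f(\mathcal D_1)=\dots=\phi_f(\mathcal D_k)=0$ satisfies
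$$\langle\psi,\phi_f\rangle_{\mathcal P}\le C_1\Big(\|\psi\|_{\mathcal P}\sqrt{\Delta/k}+\Delta/k\Big).$$

*Proof.* For such $f$, the left side is at most the quantity $W$ of Fact 2.2 for the functions $\{\psi\phi_f:f\in\mathrm{conv}\,\mathcal H\}$. These functions have variance at most $\|\psi\|_{\mathcal P}^2$. Put $a_i=\psi(\mathcal D_i)$ and draw $(x_i,y_i)\sim\mathcal D_i$. Then
$$
\begin{aligned}
\mathbb EW&\le\frac2k\,\mathbb E\sup_{f}\sum_i\xi_ia_i\phi_f(\mathcal D_i)
\le\frac2k\,\mathbb E\sup_{h\in\mathcal H}\sum_i\xi_ia_i\,\mathrm{err}_{\mathcal D_i}(h)\\
&\le\frac2k\,\mathbb E\sup_{h\in\mathcal H}\sum_i\xi_ia_i\mathbf 1[h(x_i)\ne y_i]
=O\big(\|\psi\|_{\mathcal P}\sqrt{d/k}\big).
\end{aligned}
$$
The first step is symmetrization. The second uses contraction and the fact that an affine function has the same supremum on $\mathcal H$ and on its hull. The third is Jensen's inequality. The last uses Fact 2.1 and $\mathbb E\|a\|_2\le\sqrt k\,\|\psi\|_{\mathcal P}$. Now apply Fact 2.2. ∎

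*Proof of Theorem 4.1.* For the analysis, redraw each $\widehat{\mathcal D}$ until its record is valid. The records remain i.i.d., and the run changes with probability at most $\delta/2$.

We prove the following by induction on $k=|S|$, for a large absolute constant $C_2$. For every $\beta\in(0,1)$ and every fixed list $R$ of valid records, with probability at least $1-\beta$ the predictor $f=\mathrm{Avg}(S,R)$ satisfies
$$\|\phi_f\|_{\mathcal P}^2\le C_2\Delta/k,\qquad\text{where }\Delta=d+5+\ln(1/\beta).\tag{2}$$

For $k\le4$ this holds because $\phi_f\le1$. Let $k\ge8$. Replacing $\beta$ by $\beta/8$ multiplies $\Delta$ by at most $3/2$. Condition on $S_1,\dots,S_4$ and apply the induction hypothesis to $S_0$. For each $i$, except with probability $\beta/8$,
$$\|\phi_{f_i}\|_{\mathcal P}^2\le3C_2\Delta/k .$$

The predictor $f_i$ is independent of $S_i$. For $j\ne i$, every run of the base routine inside $f_j$ receives all of $S_i$. By (1) and convexity, $\phi_{f_j}$ vanishes on $S_i$. Apply Lemma 4.2 to $S_i$ with $\psi=\phi_{f_i}$. Except with probability $\beta/8$, for all $j\ne i$,
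$$\langle\phi_{f_i},\phi_{f_j}\rangle_{\mathcal P}\le C_1\Big(\|\phi_{f_i}\|_{\mathcal P}\sqrt{12\Delta/k}+12\Delta/k\Big).$$

Suppose none of these eight exceptions occurs. Since $0\le\phi_f\le\frac14\sum_i\phi_{f_i}$, expanding the square gives
$$\|\phi_f\|_{\mathcal P}^2\le\Big(\tfrac34C_2+\tfrac34C_1\big(6\sqrt{C_2}+12\big)\Big)\frac\Delta k\le\frac{C_2\Delta}k$$
when $C_2$ is large enough. This proves (2).

By Markov's inequality, $\mathrm{Er}_{\mathcal P,\tau}(f)\le4\|\phi_f\|_{\mathcal P}^2/\alpha^2$. Taking $k=n$ and $\beta=\delta/2$ proves the theorem. ∎

### 4.2 Lower Bound

We now show that Theorem 4.1 is optimal, even on classes that are very easy for min-max ERM.

**Theorem 4.3 (Lower bound).** There are absolute constants $c,C>0$ such that the following holds. Let $0<\alpha\le\tau/24$, $\tau+\alpha\le1/2$, $0<\gamma\le1/20$ and $d\ge C\ln(1/\alpha)$. There are an input space of size $\mathrm{poly}(d,1/\alpha)$, a finite domain family $\mathcal G$ and a class $\mathcal H_0$ with two properties.

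1. Every $\mathcal H\in\mathcal H_0^+$ has $|\mathcal H|\le2^d$, and hence VC dimension at most $d$. It also has $\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha')\le1$ for all $\alpha'\ge0$.
2. Every $(n,T)$-learner with $T\le2^{cd}$ that $(\tau,\alpha,\gamma,1/4)$-learns $\mathcal H_0^+$ on $\mathcal G$ has
$$n\ge\frac{c\,\tau^2d}{\alpha^2\gamma}.$$

We use three helper lemmas. The first constructs the decoys, the second shows that they hide a planted hypothesis, and the third turns hiding into a bound on the number of domains.

**Definition 4.1 (Screen).** Let $X$ be finite and let $\mathcal B\subseteq(-1,1)^X$ be a finite nonempty set of *centers*. A class $\mathcal H_0\subseteq\{\pm1\}^X$ is a *$K$-screen* for $\mathcal B$ if $\mathrm{conv}\,\mathcal H_0$ contains every point of $[-1,1]^X$ within Euclidean distance $\sqrt K$ of $\mathrm{conv}\,\mathcal B$.

**Lemma 4.4 (Small screens exist).** Let $K\ge1$ and $\varepsilon\in(0,1/2]$. Let $\mathcal B\subseteq[-1+\varepsilon,1-\varepsilon]^X$ satisfy $1\le|\mathcal B|\le2^{|X|}$, and put
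$$N=\big\lceil6|X|^2e^{18K/\varepsilon^3}\big\rceil .$$
Then $\mathcal B$ has a $K$-screen $\mathcal H_0$ of size at most $N|\mathcal B|$.

Suppose we are also given disjoint *blocks* in $X$, each of size $M$, and a number $\eta>0$ with
$$M\ge2\eta^{-2}\ln\big(8N|X||\mathcal B|\big).\tag{3}$$
Then the screen can be chosen so that each $g\in\mathcal H_0$ has a center $b\in\mathcal B$ whose average on every block is within $\eta$ of the average of $g$.

*Proof.* Let $\nu_b$ be the law of a rounding of $b$. We form $\mathcal H_0$ by drawing $N$ independent samples from $\nu_b$ for each $b\in\mathcal B$.

Take $u=f+v\in[-1,1]^X$ with $f\in\mathrm{conv}\,\mathcal B$ and $\|v\|_2^2\le K$. Take any $w\in\mathbb R^X$, and let
$$A=\{g\in\{\pm1\}^X:\langle w,g\rangle\ge\langle w,u\rangle\}.$$
We first show that
$$\nu_b(A)\ge p:=e^{-18K/\varepsilon^3}\qquad\text{for some }b\in\mathcal B.\tag{4}$$

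Let $J=\{x:|v_x|\le\varepsilon/2\}$. Since $f\in\mathrm{conv}\,\mathcal B$, some center $b$ has $\sum_{x\in J}w_xb_x\ge\sum_{x\in J}w_xf_x$. Define
$$m_x=b_x+v_x\quad(x\in J),\qquad m_x=\mathrm{sign}(w_x)\quad(x\notin J),$$
where $\mathrm{sign}(0)=1$. Then $\langle w,m\rangle\ge\langle w,u\rangle$.

Draw $g\sim\nu_m$. The variable $Y=\langle w,g-m\rangle$ is the sum of the independent centered variables $Y_x=w_x(g_x-m_x)$ for $x\in J$. For these $x$ we have $|Y_x|\le2|w_x|$ and $\mathbb EY_x^2=w_x^2(1-m_x^2)\ge\varepsilon w_x^2/2$. Hence $\mathbb EY_x^4\le(8/\varepsilon)(\mathbb EY_x^2)^2$. Since $8/\varepsilon\ge3$, expanding the fourth power gives $\mathbb EY^4\le(8/\varepsilon)(\mathbb EY^2)^2$. If $Y$ is not identically zero, then the Hölder and Cauchy–Schwarz inequalities give
$$\frac\varepsilon8\,\mathbb EY^2\le\frac{(\mathbb EY^2)^3}{\mathbb EY^4}\le(\mathbb E|Y|)^2=4\big(\mathbb E\max\{Y,0\}\big)^2\le4\,\mathbb EY^2\cdot\Pr[Y>0].$$
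In either case, $\nu_m(A)\ge\Pr[Y\ge0]\ge\varepsilon/32$.

We now change the measure from $\nu_m$ to $\nu_b$. Every $x$ satisfies $|m_x-b_x|\le4|v_x|/\varepsilon$ and $1-b_x^2\ge\varepsilon$. Therefore
$$\sum_g\frac{\nu_m(g)^2}{\nu_b(g)}=\prod_x\Big(1+\frac{(m_x-b_x)^2}{1-b_x^2}\Big)\le e^{16K/\varepsilon^3}.$$
By Cauchy–Schwarz, $\nu_b(A)\ge(\varepsilon/32)^2e^{-16K/\varepsilon^3}$. This proves (4), because $32/\varepsilon\le e^{1/\varepsilon^3}$ for $\varepsilon\le1/2$.

Halfspaces in $\mathbb R^X$ have VC dimension $|X|+1$. By the Sauer–Shelah lemma, they cut out at most $(2^{|X|}+1)^{|X|+1}\le e^{3|X|^2}$ subsets of the cube. The probability that, for some center $b$, one of these subsets has $\nu_b$-mass at least $p$ and misses $\mathcal H_0$ is at most
$$|\mathcal B|\,e^{3|X|^2}e^{-pN}\le2^{|X|}e^{-3|X|^2}\le1/4 .$$
Outside this event, (4) shows that no hyperplane strictly separates any such $u$ from $\mathcal H_0$. So $\mathcal H_0$ is a $K$-screen.

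Finally, by Hoeffding's inequality and (3), the condition on block averages fails with probability at most $2N|X||\mathcal B|e^{-M\eta^2/2}\le1/4$. Both properties therefore hold together with positive probability. ∎

A hypothesis outside $\mathcal H_0$ is a vertex of the cube, so some query exposes it. The next lemma says that such a query is hard to find.

**Lemma 4.5 (Screens hide a planted hypothesis).** Let $\mathcal H_0$ be a $K$-screen for $\mathcal B$, and let $h$ be subgaussian around some $f\in\mathrm{conv}\,\mathcal B$. Consider an algorithm that makes at most $T$ oracle calls and whose input and coins are independent of $h$. With probability at least $1-Te^{-K/4}$, its run with the oracle for $\mathcal H_0\cup\{h\}$ is identical to its run with the oracle for $\mathcal H_0$.

*Proof.* Fix a query $w$. Add $\zeta2^{-j}$ to its $j$th coordinate for every $j$, where $\zeta>0$ is sufficiently small. This makes $g\mapsto\langle w,g\rangle$ injective on the cube and implements lexicographic tie-breaking. The perturbation depends only on $w$, so we may assume that there are no ties.

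Let $U$ be the intersection of $[-1,1]^X$ with the ball of radius $\sqrt K$ around $f$. The point $f$ is interior to both sets. The support function of $U$ is therefore the infimal convolution of their support functions, and the infimum is attained [Roc70, Corollary 16.4.1]. That is, some $z\in\mathbb R^X$ satisfies
$$\|w-z\|_1+\langle z,f\rangle+\sqrt K\|z\|_2=\max_{u\in U}\langle w,u\rangle\le\max_{g\in\mathcal H_0}\langle w,g\rangle .$$
On the other hand,
$$\langle w,h\rangle\le\|w-z\|_1+\langle z,f\rangle+\langle z,h-f\rangle .$$
The last term exceeds $\sqrt K\|z\|_2$ with probability at most $e^{-K/4}$. Otherwise the two oracles give the same answer to $w$.

Now fix the input and coins. The queries in the run on $\mathcal H_0$ do not depend on $h$. By a union bound, with probability at least $1-Te^{-K/4}$ both oracles answer all of them identically, and then the runs coincide. ∎

To handle arbitrary $\tau$ and $\gamma$, we add an *anchor* point $x_0$ to the input space. Every decoy and every planted hypothesis takes the value $+1$ there, so the anchor does not affect which of them an oracle returns. Let $\mathcal D_0$ be the point mass at $(x_0,+1)$. For a domain $\mathcal D$ on the original space, let $\mathcal D^\lambda=(1-\lambda)\mathcal D_0+\lambda\mathcal D$. Then
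$$\mathrm{err}_{\mathcal D^\lambda}(f)\ge\lambda\,\mathrm{err}_{\mathcal D}(f),\qquad\text{with equality if }f(x_0)=1.\tag{5}$$

**Lemma 4.6.** Let $\mathcal H_0$ be a $K$-screen for $\mathcal B$, and let $\lambda\in(0,1]$. For $\ell\in[L]$ and $s\in\{\pm1\}$, let $\mathcal G_{\ell,s}$ be a nonempty set of at most four domains. Assume the following.

- **(a)** For every predictor $f$ and every $\ell$, some $\mathcal D\in\mathcal G_{\ell,+1}\cup\mathcal G_{\ell,-1}$ has $\lambda\,\mathrm{err}_{\mathcal D}(f)>\tau$.
- **(b)** For every $\sigma\in\{\pm1\}^L$ there is a random hypothesis $h_\sigma$ that is subgaussian around a point of $\mathrm{conv}\,\mathcal B$. With probability at least $19/20$, it has $\lambda\,\mathrm{err}_{\mathcal D}(h_\sigma)\le\tau-\alpha$ for all $\mathcal D\in\bigcup_\ell\mathcal G_{\ell,\sigma_\ell}$.

Add the anchor, and let $\mathcal G$ consist of $\mathcal D_0$ and all $\mathcal D^\lambda$ with $\mathcal D\in\bigcup_{\ell,s}\mathcal G_{\ell,s}$. If $\gamma\le1/20$ and $T\le e^{K/4}/20$, then every $(n,T)$-learner that $(\tau,\alpha,\gamma,1/4)$-learns $\mathcal H_0^+$ on $\mathcal G$ has $n>L/(160\gamma)$.

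If (a) holds only for deterministic predictors, the conclusion holds for learners that output deterministic predictors.

*Proof.* Define $\mathcal P_\sigma$ as follows. With probability $1-20\gamma$, output $\mathcal D_0$. Otherwise choose $\ell\in[L]$ uniformly, choose $\mathcal D\in\mathcal G_{\ell,\sigma_\ell}$ uniformly, and output $\mathcal D^\lambda$. Let $f$ be the learner's output on $n$ domains from $\mathcal P_\sigma$ when it is given the oracle for $\mathcal H_0$ alone.

Fix $\sigma$ and draw $h_\sigma$ independently of the training domains and coins. By (b), $\mathcal P_\sigma$ is feasible for $\mathcal H_0\cup\{h_\sigma\}$ except with probability $1/20$. When it is feasible, the run with that oracle fails with probability at most $1/4$. By Lemma 4.5, that run outputs $f$ except with probability $1/20$. Hence, for every $\sigma$,
$$\Pr[\mathrm{Er}_{\mathcal P_\sigma,\tau}(f)>\gamma]\le\tfrac1{20}+\tfrac14+\tfrac1{20}<\tfrac38.\tag{6}$$

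Now draw $\sigma$ uniformly and suppose $n\le L/(160\gamma)$. The expected number of indices $\ell$ chosen during training is at most $20\gamma n\le L/8$. So with probability at least $3/4$, at least $L/2$ indices are never chosen. Condition on such a training sequence, including its indices, and on the coins. This fixes $f$ and leaves the signs $\sigma_\ell$ of the unchosen indices independent and uniform.

By (a) and (5), each $\ell$ has a sign $s_\ell$ such that $f$ has error above $\tau$ on $\mathcal D^\lambda$ for some $\mathcal D\in\mathcal G_{\ell,s_\ell}$. With probability at least $1/2$, we have $\sigma_\ell=s_\ell$ for at least half of the unchosen indices. In that case
$$\mathrm{Er}_{\mathcal P_\sigma,\tau}(f)\ge\frac L4\cdot\frac{20\gamma}{4L}>\gamma .$$
This happens with overall probability at least $3/8$, contradicting (6). ∎

In the construction below, the planted hypothesis leans slightly toward the correct label on each of many blocks. Each decoy leans strongly toward a single label on all blocks, so the decoys shatter no pair of domains. Averaging decoys of opposite kinds cancels this common tilt and leaves a hull rich enough to hide the planted hypothesis.

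*Proof of Theorem 4.3.* Let $K=d/C_0$ for an absolute constant $C_0$ chosen below. By taking $C$ large in terms of $C_0$, we may assume that $K$ exceeds both $\ln(1/\alpha)$ and any required absolute constant. Set
$$\lambda=2(\tau+\alpha),\qquad\theta=\frac\alpha{\tau+\alpha}\le\frac1{24},\qquad L=\Big\lfloor\frac K{(24\theta)^2}\Big\rfloor,\qquad M=\Big\lceil\frac{K^2}{\theta^2}\Big\rceil .$$
Since $1/\theta\le1/\alpha\le e^K$, both $L$ and $M$ are $e^{O(K)}$. The constants in $O(K)$ throughout this proof do not depend on $C_0$.

Let $X=[L]\times[M]$, with blocks $X_\ell=\{\ell\}\times[M]$, and write $\bar f_\ell$ for the average of $f$ on $X_\ell$. Let $\mathcal G_{\ell,s}$ contain the single domain $\mathcal D_{\ell,s}$ that draws $x$ uniformly from $X_\ell$ and labels it $s$. Then $\lambda\,\mathrm{err}_{\mathcal D_{\ell,s}}(f)=(\tau+\alpha)(1-s\bar f_\ell)$, so
$$\lambda\,\mathrm{err}_{\mathcal D_{\ell,s}}(f)>\tau\iff s\bar f_\ell<\theta,\qquad\lambda\,\mathrm{err}_{\mathcal D_{\ell,s}}(f)\le\tau-\alpha\iff s\bar f_\ell\ge2\theta.\tag{7}$$
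Condition (a) of Lemma 4.6 follows by choosing $s$ with $s\bar f_\ell\le0$.

We build the decoys with two applications of Lemma 4.4, both with $\varepsilon=1/2$. The first is on the space $[L]$, with the single center $0$ and no blocks. Because $24\theta\le1$ and $L(24\theta)^2\le K$, it gives a set $V\subseteq\{\pm1\}^L$ with
$$|V|=e^{O(K)}\qquad\text{and}\qquad[-24\theta,24\theta]^L\subseteq\mathrm{conv}\,V .$$
For $r\in\{\pm1\}$ and $v\in V$, define a center on $X$ by
$$b_{r,v}(x)=\tfrac38r+\tfrac18v_\ell\qquad(x\in X_\ell).$$
Let $\mathcal B$ be the set of these centers. Then $|\mathcal B|\le2^{L+1}\le2^{|X|}$, and $r\,b_{r,v}$ takes values in $[1/4,1/2]$. The midpoint of $b_{+1,v}$ and $b_{-1,v}$ equals $v_\ell/8$ on $X_\ell$. Hence, for every $\sigma\in\{\pm1\}^L$, the predictor $f_\sigma$ that equals $3\theta\sigma_\ell$ on $X_\ell$ lies in $\mathrm{conv}\,\mathcal B$.

The second application is to $\mathcal B$, with the blocks $X_\ell$ and $\eta=\theta$. The logarithm in (3) is $O(K)$, so (3) holds for large $K$. We obtain a $K$-screen $\mathcal H_0$ of size $e^{O(K)}$. We choose $C_0$ so that $|\mathcal H_0|+1\le2^d$.

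A decoy $g$ with center $b_{r,v}$ has $r\bar g_\ell\ge1/4-\theta\ge\theta$ for all $\ell$. By (5) and (7), its failure set is exactly $\{\mathcal D_{\ell,-r}^\lambda:\ell\in[L]\}$. There are only two such sets, so Claim 3.1 gives the first property.

For condition (b), let $h_\sigma$ be a rounding of $f_\sigma$. By (7), it has the required errors unless one of its block averages moves by more than $\theta$ in the wrong direction. That event has probability at most $Le^{-M\theta^2/2}\le e^{O(K)-K^2/2}\le1/20$.

For small $c$ we have $2^{cd}\le e^{K/4}/20$. Lemma 4.6 now gives $n>L/(160\gamma)$. Since $L\ge K\tau^2/(1152\alpha^2)$, the second property follows. ∎

**Remark 4.1 (The number of calls).** The restriction $T\le2^{cd}$ is optimal up to the value of $c$. One call tests whether a partial labeling extends to a member of $\mathcal H$. A depth-first search therefore lists any of our classes with $O(|X||\mathcal H|)=2^{O(d)}$ calls. After that, $O(1/\gamma)$ domains suffice by Claim 3.1.

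## 5 Relationship between Oracle Access and the Convex Hull

Theorem 4.3 shows that the domain shattering dimension of $\mathcal H$ does not control oracle learning. In this section we show that the convex hull takes over the role of $\mathcal H$.

One direction follows from known results. Lemma 4.2 of [DHS25] implies the following for any set $\mathcal F$ of predictors with $\mathrm{Gdim}(\mathcal F,\mathcal G,\tau,\alpha')=k$. With probability at least $1-\delta$, every $f\in\mathcal F$ with error below $\tau-\alpha'$ on all $n$ training domains has
$$\mathrm{Er}_{\mathcal P,\tau}(f)=O\!\left(\frac{k\log^2n+\log(1/\delta)}n\right).$$
By (1), this applies to the output of the base routine with $k=\mathrm{Gdim}(\mathrm{conv}\,\mathcal H,\mathcal G,\tau,\alpha/3)$.

For the converse we must perturb the class, since a learner tailored to one fixed class has no need for an oracle. We split each input into $M$ copies. For a domain $\mathcal D$ on $X$, let $\widetilde{\mathcal D}$ be the domain on $X\times[M]$ that draws $(x,y)\sim\mathcal D$ and picks a copy of $x$ uniformly. Let $\widetilde{\mathcal G}=\{\widetilde{\mathcal D}:\mathcal D\in\mathcal G\}$. For a predictor $g$ on $X\times[M]$, let $\bar g(x)$ be its average over the copies of $x$. Then $\mathrm{err}_{\widetilde{\mathcal D}}(g)=\mathrm{err}_{\mathcal D}(\bar g)$.

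**Theorem 5.1.** Let $\mathcal H$ be any nonempty class on a finite space $X$, and let $T\ge1$ and $\varepsilon\in(0,1/2]$. There are an integer $M$ and a class $\mathcal H_0$ on $X\times[M]$ such that the following holds for every family $\mathcal G$ and all $\tau,\alpha,\gamma,\delta$.

1. Every $\mathcal H'\in\mathcal H_0^+$ satisfies
$$\mathrm{Gdim}(\mathcal H',\widetilde{\mathcal G},\tau+\varepsilon,\alpha+2\varepsilon)\le\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha)+1 .$$
2. If an $(n,T)$-learner $(\tau,\alpha,\gamma,\delta)$-learns $\mathcal H_0^+$ on $\widetilde{\mathcal G}$, then $\mathrm{conv}\,\mathcal H$ can be $(\tau,\alpha+\varepsilon,\gamma,\delta+\varepsilon)$-learned on $\mathcal G$ from $n$ domains.

*Proof.* We view functions on $X$ as functions on $X\times[M]$ that are constant on copies. Apply Lemma 4.4 with
$$\mathcal B=\{(1-\varepsilon)h:h\in\mathcal H\},\qquad K=4\ln(2T/\varepsilon),\qquad\eta=\varepsilon,$$
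and the blocks $\{x\}\times[M]$. The right side of (3) grows only logarithmically in $M$. We can thus choose $M$ so that (3) holds and $2|X|e^{-M\varepsilon^2/2}\le\varepsilon/2$.

Every decoy $g$ has some $h\in\mathcal H$ with $\|\bar g-h\|_\infty\le2\varepsilon$, so their errors differ by at most $\varepsilon$ on every domain. Hence a set that $\mathcal H_0$ shatters with parameters $(\tau+\varepsilon,\alpha+2\varepsilon)$ corresponds to a set that $\mathcal H$ shatters with parameters $(\tau,\alpha)$.

Adding one hypothesis raises the dimension by at most one. Indeed, delete one domain from a shattered set. Each pattern on the remaining domains has two extensions, and the new hypothesis realizes at most one of them. This proves the first statement.

For the second statement, we learn $\mathrm{conv}\,\mathcal H$ as follows. Replace each training domain $\mathcal D$ by $\widetilde{\mathcal D}$ and run the given learner with the oracle for $\mathcal H_0$. If it outputs $g$, return $\bar g$.

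Suppose $f\in\mathrm{conv}\,\mathcal H$ has error at most $\tau-\alpha-\varepsilon$ on $\mathcal P$-almost every domain. Let $h$ be an independent rounding of $(1-\varepsilon)f\in\mathrm{conv}\,\mathcal B$ on $X\times[M]$. Except with probability $\varepsilon/2$, we have $\|\bar h-f\|_\infty\le2\varepsilon$. In that case the lifted meta-distribution is feasible for $\mathcal H_0\cup\{h\}$, and the run with that oracle fails with probability at most $\delta$. By Lemma 4.5, our run differs from it with probability at most $Te^{-K/4}=\varepsilon/2$. The total failure probability is at most $\delta+\varepsilon$. ∎

**Remark 5.1 (Transferring lower bounds).** The class $\mathcal H_0$ does not depend on $\mathcal G$. Every lower bound for learning $\mathrm{conv}\,\mathcal H$ from exactly observed domains therefore transfers to oracle learning, with no loss in the number of domains. In particular, this applies to the lower bound of [DHS25, Theorem 4.4], under its assumptions and with its extension of $\mathcal G$ and lowered threshold. That bound is linear in the domain shattering dimension, which is now the dimension of the hull. To apply it, view a predictor $f$ as the hypothesis $(x,t)\mapsto\mathrm{sign}(f(x)-t)$, with $t$ uniform in $[-1,1]$.

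## 6 Connection to Derandomization

The averaging algorithm outputs a randomized predictor. Taking its sign can double the error. We show that avoiding this loss requires exponentially many domains or oracle calls. Note that $\alpha<\tau/2$ says exactly that the target $\tau$ is below twice the benchmark $\tau-\alpha$.

**Theorem 6.1.** There are absolute constants $c,C>0$ such that the following holds for learners that output deterministic predictors.

1. Let $0<\alpha<\tau/2$, $\tau-\alpha\le1/2$, $0<\gamma\le1/20$ and $d\ge C$. There are a finite family $\mathcal G$ and a class $\mathcal H_0$ with $|\mathcal H_0|+1\le2^d$ such that every $(n,T)$-learner with $T\le2^{cd}$ that $(\tau,\alpha,\gamma,1/4)$-learns $\mathcal H_0^+$ on $\mathcal G$ has
$$n\ge2^{cd}/\gamma .$$
2. If moreover $\alpha<\tau/7$, we can ensure that $\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha')\le1$ for all $\mathcal H\in\mathcal H_0^+$ and all $\alpha'\ge0$.
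3. If $\alpha>\tau/2$, every class of VC dimension at most $d$ can be $(\tau,\alpha,\gamma,\delta)$-learned with
$$n=O\!\left(\frac{d+\log(1/\delta)}{(\alpha-\tau/2)^2\gamma}\right)$$
domains and $\mathrm{poly}(n)$ calls.

The hard domains reveal whether the planted hypothesis agrees on a pair of points. They reveal nothing about its value on either point alone, so they give the learner no useful direction in which to query.

*Proof.* For the third statement, apply Theorem 4.1 with threshold $\tau/2$ and margin $\alpha-\tau/2$, and output $\mathrm{sign}(f)$. Whenever $\mathrm{sign}(f(x))\ne y$, we have $(1-yf(x))/2\ge1/2$. So the error at most doubles on every domain.

We prove the first two statements together. Set $\kappa=5/6$ if $\alpha<\tau/7$, and $\kappa=0$ otherwise. Let $\lambda=2(\tau-\alpha)\le1$. In both cases,
$$\lambda(1-\kappa/2)=(2-\kappa)(\tau-\alpha)>\tau.\tag{8}$$

Let $K=d/C_0$ and $L=\lceil e^K\rceil$, with $C_0$ chosen below. As before, taking $C$ large lets us assume that $K$ is large. The space $X$ consists of points $p_\ell,q_\ell$ for $\ell\in[L]$ and a set $Z$ of $2L$ further points. For signs $y,y',r$, the domain $\mathcal D_{\ell,y,y',r}$ puts mass $(1-\kappa)/2$ on each of $(p_\ell,y)$ and $(q_\ell,y')$. It spreads the remaining mass $\kappa$ uniformly over $Z\times\{r\}$. Let
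$$\mathcal G_{\ell,s}=\{\mathcal D_{\ell,y,y',r}:yy'=-s\},$$
a set of at most four domains. We write $\bar f_Z$ for the average of $f$ on $Z$.

Apply Lemma 4.4 with $\varepsilon=1/2$, the two centers $\pm\frac12\mathbf 1_Z$, the single block $Z$ and $\eta=1/10$. Condition (3) holds because its right side is $O(K)$. We obtain a $K$-screen $\mathcal H_0$ of size $e^{O(K)}$ in which every decoy has $|\bar g_Z|\ge2/5$. Choose $C_0$ so that $|\mathcal H_0|+1\le2^d$.

To check condition (a) of Lemma 4.6, let $f$ be deterministic. Choose $y=-f(p_\ell)$, $y'=-f(q_\ell)$, and $r$ with $r\bar f_Z\le0$. The error of $f$ on $\mathcal D_{\ell,y,y',r}$ is at least $(1-\kappa)+\kappa/2$. Condition (a) follows from (8).

To check condition (b), set $h_\sigma(p_\ell)=\xi_\ell$ and $h_\sigma(q_\ell)=\sigma_\ell\xi_\ell$. Split $Z$ into pairs, and label each pair $(+1,-1)$ or $(-1,+1)$ independently and uniformly. If $yy'=-\sigma_\ell$, then $h_\sigma$ errs on exactly one of $(p_\ell,y)$ and $(q_\ell,y')$. It also errs on exactly half of $Z\times\{r\}$. Its error on every domain of $\mathcal G_{\ell,\sigma_\ell}$ is therefore $1/2$, and $\lambda/2=\tau-\alpha$.

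For $z\in\mathbb R^X$, the variable $\langle z,h_\sigma\rangle$ is a weighted sum of independent signs, one for each pair of points. The weights have the form $z_x\pm z_{x'}$, so their squares sum to at most $2\|z\|_2^2$. By Hoeffding's inequality, $h_\sigma$ is subgaussian around $0$, the midpoint of the two centers. Thus (b) holds. Lemma 4.6 gives $n>e^K/(160\gamma)$ whenever $T\le e^{K/4}/20$, which proves the first statement.

Finally, let $\kappa=5/6$ and consider a decoy $g$ on a domain $\mathcal D_{\ell,y,y',r}$. If $r=\mathrm{sign}(\bar g_Z)$, its error is at most $\frac16+\frac56\cdot\frac3{10}<\frac12$. Otherwise its error is at least $\frac56\cdot\frac7{10}=1-\kappa/2$. By (5) and (8), the failure set of $g$ consists exactly of the anchored domains with $r=-\mathrm{sign}(\bar g_Z)$. There are only two such sets, and Claim 3.1 proves the second statement. ∎

## 7 Discussion and Limitations

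The domain shattering dimension measures what a learner can achieve if it can solve the min-max problem over $\mathcal H$. Our results show that ordinary ERM cannot supply this ability, and they quantify the additional domains needed without it.

**Explicit classes.** Our lower bounds are black-box statements. They do not exclude an efficient min-max algorithm that exploits the description of a particular class. It is open whether some natural class with polynomial-time ERM shows the same gap under a standard complexity assumption.

**Remaining parameter ranges.** Theorems 4.1 and 4.3 match for fixed $\tau<1/2$, small $\alpha$ and $\gamma$, $d\ge C\ln(1/\alpha)$ and $2^{-d}\le\delta\le1/4$. We have not determined the optimal dependence on $\tau$ as it tends to zero, or on smaller $\delta$. Theorem 6.1 leaves open the boundary case $\alpha=\tau/2$.

**Stronger oracles.** Between ERM and full min-max ERM lie oracles that approximately minimize the worst error over a few distributions at a time. Lemma 4.5 handles one linear objective and does not cover them. How many distributions must such an oracle handle at once to recover the domain sample complexity of [DHS25]?
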